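# A percolation threshold for negative transfer in model-based reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Model-based reinforcement learning; Negative transfer; Greedy algorithms; Oriented percolation

## Abstract

An agent that plans with a transferred model may never visit the places where that model is wrong. This study asks when a randomly generated map forces such an agent to correct itself without deliberate exploration. We consider grids whose cells have independent features that determine whether a move succeeds. Let $p$ bound the density of every terrain, and let $p_c$ be the critical probability of oriented site percolation. For $p<p_c$ and sufficiently long trips, a greedy agent that selects models by log-score wastes, in the worst case, exactly

$$k(p)=\left\lceil \frac{1-p}{p_c-p}\right\rceil$$

episodes. This number does not depend on the size of the map, the size of the model library, or the required accuracy. The upper bound also holds for a lasso learner facing nearly exponentially many irrelevant features. Above $p_c$, negative transfer can be permanent, and no agent of any kind can guarantee bounded expected regret.

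## 1. Introduction

A robot that enters a new environment usually brings expectations about how its actions will work. These expectations determine its route, and the route determines which expectations are tested. A robot that wrongly believes sand to be slow may avoid sand, predict everything it observes correctly, and keep its belief forever.

### 1.1. Exploration in transfer learning

Nguyen, Silander, Li and Leong [1] study agents that predict action effects from the features of a location. Their algorithm TES keeps a library of predictors, called *views*, and plans with the highest scoring ones. Their algorithm loreRL learns a view by sparse logistic regression.

Neither algorithm explores except through occasional random actions. The convergence argument in [1] assumes independent data, which a planner does not produce. Yet both algorithms learn quickly on grids of mixed surfaces.

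### 1.2. Exploration supplied by the map

We ask whether the map itself can do the work of exploration. *How many episodes can wrong views cost an agent that always follows the route it believes to be best?*

Random features do not automatically give diverse data. The planner sees the whole map, chooses among exponentially many routes, and steers away from the terrain it distrusts.

### 1.3. An exact answer

We answer the question for the navigation model in which a move either succeeds or leaves the robot in place.

- Below the oriented percolation threshold, every episode after the first $k(p)$ is nearly optimal (Theorem 1).
- The number $k(p)$ is attained, for every $p<p_c$ and in every dimension (Theorem 2).
- The same threshold separates bounded from necessarily unbounded expected regret, for all agents (Theorem 3).
- A greedy lasso learner recovers within the same number of episodes, with regret logarithmic in the number of irrelevant features (Theorem 4).

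We first give the background, the results and some examples. Related work and limitations follow. The appendices contain the full proofs.

## 2. Background

In the situation calculus MDP (CMDP) of [1], an action produces a random *effect*, and the effect determines the next state. A view maps state features to a distribution over effects. Its *log-score* is the sum of the logarithms of the probabilities it assigned to the observed effects.

In site percolation on $\mathbb Z^n$, $n\ge2$, each cell is independently open with probability $p$. A path is *oriented* if each step increases one coordinate by one. The critical probability $p_c\in(0,1)$ is the infimum of those $p$ for which the origin starts an infinite open oriented path with positive probability. We use three standard facts.

**(F1)** For $p<p_c$, the probability that the origin starts an open oriented path of $m$ cells decays exponentially in $m$ [2].

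**(F2)** The probability that several increasing events occur on disjoint sets of open cells is at most the product of their probabilities [3].

**(F3)** If $f$ is a concave function of independent variables in $[1,B]$, with Euclidean Lipschitz constant $K$, then $\mathbb P(|f-\mathbb Ef|>y)\le Ce^{-cy^2/K^2}$, where $c,C>0$ depend only on $B$ [4].

Throughout, $c$ and $C$ denote positive constants that may change between occurrences, and $0<\delta<1/2$.

## 3. A threshold for view transfer

### 3.1. A CMDP on a random map

The states are the cells of $\{1,\dots,L\}^n$, with $\ell_1$ distance $|u-v|$. Each cell $s$ has a feature vector $x(s)$. These vectors are drawn independently from a law $P$, are then fixed, and are all visible to the agent.

An action attempts a move to a neighbouring cell and costs one unit. Its effect is *moved* or *did not move*. A view is a measurable function $\tau$ from features to $(1,B]$, and it predicts that a move out of $s$ succeeds with probability $1/\tau(x(s))$. Thus $\tau$ is the expected time needed to leave a cell. Logistic views have the form

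$$\tau_w(x)=1+e^{-w\cdot x}.$$

The true view is $\tau^*$, and its level sets are the *terrains*. A view $\tau$ is **$(p,\theta)$-spread** if $P(\tau\in I)\le p$ for every closed interval $I$ of length $\theta>0$. If there are finitely many terrains, each of probability (or *density*) at most $p$, then $\tau^*$ is $(p,\theta)$-spread for small $\theta$.

A *route* is a self-avoiding path. For a route $\gamma$, let $\tau(\gamma)$ be the sum of $\tau$ over the cells that $\gamma$ leaves. Let $N_A(\gamma)$ count those of these cells whose features lie in $A$. Let $T_\tau(u,v)$ be the minimum of $\tau(\gamma)$ over routes from $u$ to $v$. A minimizer is a *$\tau$-geodesic*, and it has at most $B|u-v|$ steps.

### 3.2. Greedy agents

Episode $j$ is a trip from $u_j$ to $v_j$, of length $D_j=|u_j-v_j|$. Trips may be chosen adversarially, with knowledge of the map and the history.

A greedy agent picks a view $\tau_j$ and follows any $\tau_j$-geodesic $\gamma_j$. The regret of the episode is $\tau^*(\gamma_j)-T_{\tau^*}(u_j,v_j)$. The episode is **$\varepsilon$-wasted** if its regret exceeds $\varepsilon D_j$. Otherwise its expected cost is within a factor $1+\varepsilon$ of optimal.

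The **library agent** holds $M$ fixed views, one of which is $\tau^*$. Before each episode it picks the view with the highest log-score. Ties are broken by a fixed order, which plays the role of the track record in TES.

### 3.3. Below the threshold

**Theorem 1** *(Recovery).* Fix $n,B,\theta,\varepsilon$ and $p<p_c$. There is a constant $C$, depending only on these, with the following property. If $\tau^*$ is $(p,\theta)$-spread and all trips have length at least $C\log(LM/\delta)$, then with probability at least $1-\delta$ the library agent has no $\varepsilon$-wasted episode after episode $k(p)$.

**Proof sketch.** A geodesic can avoid a set of features only if its view is nearly constant on a percolating set of other cells. Such a set has density at least about $p_c$, while the truth is nearly constant on density at most $p$. So a view whose route fails to refute the later views must itself be wrong on a set of density about $p_c-p$ where those views are right. These sets are disjoint for different episodes, which limits their number. The full proof is in Appendices A and B.

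The theorem also gives a jumpstart. Put $\ell=\lceil C\log(LM/\delta)\rceil$, and consider a first trip of length $D\ge(k(p)+1)\ell$. Let the agent stop and rescore $k(p)$ times, each time on reaching distance $\ell$ from its previous stop. Parts of geodesics are geodesics, so these legs count as episodes. The regret of the very first trip is then at most $\varepsilon D+O(\log(LM/\delta))$.

**Theorem 2** *(The count is exact).* For every $0<p<p_c$ there are an $\varepsilon>0$, a world with finitely many terrains of density at most $p$, and a library of $k(p)+1$ logistic views with the following property. With probability tending to one as $L\to\infty$, on suitable trips of length $\lceil L/2\rceil$, the first $k(p)$ episodes of the library agent are all $\varepsilon$-wasted. This holds however the planner chooses among geodesics.

### 3.4. Crossing the threshold

Suppose now that there are finitely many feature vectors, called *surfaces*, each of positive density. A view is *generic* if it gives different surfaces different values.

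**Theorem 3** *(Bounded versus unbounded regret).* Let $\tau^*$ be generic. With probability tending to one as $L\to\infty$, the map has the following properties.

(a) Suppose every surface has density below $p_c$, and fix a library containing $\tau^*$. The total expected regret of the library agent, over any number of trips of length at least $L/2$, is $O(L)$.

(b) Suppose a surface $Z$ has density above $p_c$ and is not the fastest. Let $\tau^\circ=\tau^*+B\mathbf 1_{Z^c}$, a generic view bounded by $2B$. There is a trip of length $\lceil L/2\rceil$ such that, when it is repeated:

- the library agent with ordered library $(\tau^\circ,\tau^*)$ has every episode $\varepsilon$-wasted, for some $\varepsilon>0$ independent of $L$;
- every agent, greedy or not, has expected regret at least $c\log J$ over $J$ episodes in one of the worlds $\tau^\circ$ and $\tau^*$, for all large $J$.

Theorems 2 and 3 are proved in Appendix C.

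## 4. Learning a view without a library

Let the features lie in $[-1,1]^d$. Let $\tau^*=\tau_{w^*}$, where $\|w^*\|_1\le R$ and $w^*$ has at most $d_0$ nonzero entries. Assume that

$$P\big(|v\cdot x|\ge\nu\|v\|_2\big)\ge\nu\qquad\text{for all }v\in\mathbb R^d. \tag{1}$$

Suppose, for example, that the features are the indicators of a fixed set of surfaces, followed by any number of independent fair signs. Then the Paley–Zygmund inequality gives (1) with $\nu>0$ independent of $d$.

The **lasso agent** starts from any transferred $w_1$ with $\|w_1\|_1\le R$. On each visit to a cell it records the effect of its first attempt to leave. Let $\mathcal L_N$ be the logistic loss on the $N$ records made before episode $j$. The agent plans greedily with

$$w_j\in\arg\min_{\|w\|_1\le R}\ \mathcal L_N(w)+2g_N\|w\|_1,\qquad g_N=\sqrt{2N\log(8dN^2/\delta)}.$$

With two effects, this is the group lasso objective of [1], with a norm constraint and a per-sample penalty that decreases over time.

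**Theorem 4** *(Feature selection without exploration).* Fix $n,R,d_0,\nu,\theta,\varepsilon$ and $p<p_c$. There is a constant $C$, depending only on these, with the following property. Suppose $\tau^*$ is $(p,\theta)$-spread, all trips have length at least $L/2$, and $L\ge C\log L\,\log(d/\delta)$. Then with probability at least $1-\delta$:

- no episode after episode $k(p)$ is $\varepsilon$-wasted;
- for every $J$, the regret of the first $J$ episodes is at most $C\big(L+\sqrt{JL\log(dJL/\delta)}\big)$;
- all sufficiently late episodes have zero regret.

The proof is in Appendix D.

## 5. Examples

Numerically, $p_c\approx0.7055$ in two dimensions and $p_c\approx0.4353$ in three. These estimates give the following worst-case numbers of wasted episodes.

| Bound $p$ on terrain density | 0.20 | 0.40 | 0.50 | 0.70 | 0.71 |
|---|---|---|---|---|---|
| Planar grid | 2 | 2 | 3 | 55 | $\infty$ |
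| Cubic grid | 4 | 17 | $\infty$ | $\infty$ | $\infty$ |

With five equally likely surfaces of different speeds, a ground robot wastes at most two episodes. With two equally likely surfaces it wastes at most three, whereas a robot moving in three dimensions may never recover.

## 6. Related work

### 6.1. Learning without exploration

Self-confirming errors in adaptive control go back at least to Borkar and Varaiya [5]. Greedy contextual bandit algorithms succeed when the contexts are suitably diverse or perturbed [6,7].

The closest general result is due to Slivkins, Xu and Zuo [8]. For finite model classes, they show that greedy learning can fail exactly when there is a *decoy*: a wrong model that agrees with the truth on its own suboptimal decision. In the successful case they obtain logarithmic regret with instance-dependent constants. Our view $\tau^\circ$ is a decoy in this sense. For random maps, we locate the density at which decoys appear, prove bounded regret below it, and determine the exact number of wasted episodes.

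### 6.2. Model libraries and sparse models

For $M$ separated candidate MDPs, Chen et al. [9] obtain regret roughly quadratic in $M$. Mutti and Tamar [10] show that linear dependence is unavoidable in general. They improve on it under further structural assumptions, using a dedicated identification phase. Hao et al. [11] obtain dimension-free regret of order $J^{2/3}$ in sparse linear MDPs when an exploratory policy is supplied.

These results cover MDPs that ours do not. On random maps, our bounds need no identification phase and no exploratory policy, and $M$ and $d$ enter only through logarithms.

### 6.3. First-passage percolation

Durrett and Liggett [12] discovered the role of oriented percolation when the smallest passage time is common. Van den Berg and Kesten [13] introduced the resampling argument that we use. Andjel and Vares [14] used penalized geodesics to show that geodesics cross many slow edges, and Jacquet [15] extended this to general local patterns.

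Appendix A adapts these ideas and supplies the uniform constants that we need. The cited theorems assume a subcritical law for the weights being optimized. Here those weights are the agent's beliefs, which may be arbitrary, and only the truth is assumed to be spread. The counting argument in Appendix B bridges this gap and produces $k(p)$.

## 7. Discussion

Our model is a special case of the framework in [1]. It has two effects and one view shared by all directions, a grouping suggested in the discussion of that paper. There are no sideways slips, so every visit to a cell is the planner's own choice. Our agents change views between episodes. We do not analyze the step-by-step dual averaging updates of TES and loreRL.

The constants governing trip length are very large. The results therefore give no numerical guarantee for grids as small as those in [1]. The trips in the lower bounds are chosen after the map is drawn.

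Two cases remain open. At $p=p_c$, Theorem 2 excludes any uniform finite count, but we do not determine the regret of a fixed critical world. We also do not determine whether a greedy agent always recovers when the only supercritical terrain is the fastest one.

## 8. Conclusions

On a random map, the worst-case duration of negative transfer is governed by the density of the most common terrain. Below the oriented percolation threshold, a greedy agent needs at most $\lceil(1-p)/(p_c-p)\rceil$ episodes to recover, and it can need all of them. Above the threshold, a wrong view can survive forever, and guarding against it has an unbounded cost.

## Appendix A. What geodesics must visit

**Lemma 1** *(Rare sets).* For all $b,\alpha>0$ there is $q=q(n,b,\alpha)>0$ such that the following holds whenever $P(A)\le q$. For any cell $u$ and any $D\ge1$, with probability at least $1-2e^{-D}$, every route from $u$ with at most $bD$ steps has $N_A\le\alpha D$.

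**Proof.** A union bound over routes and subsets of their cells bounds the failure probability by $2(4n)^{bD}q^{\alpha D}$. ∎

**Lemma 2** *(Expected visits).* Let $\omega$ be a $(p,\theta)$-spread view with $p<p_c$, and let $P(A)\ge q>0$. Let $\Gamma$ be an $\omega$-geodesic from $u$ to $v$, chosen by a fixed rule, and put $D=|u-v|$. Then $\mathbb E N_A(\Gamma)\ge cD$ for $D\ge C$, where $c,C$ depend only on $n,B,p,\theta,q$.

**Proof.** Assume $\theta\le1$, and put $p_1=(p+p_c)/2$. For a number $0<\rho\le p_1-p$ to be chosen, let $a=\min\{t:P(\omega\le t)\ge\rho\}$. Call a cell *fast* if $\omega<a$ and *open* if $\omega\le a+\theta$. These events have probabilities at most $\rho$ and $p_1$, respectively.

*Step 1: many blocks lose time.* Cut a route into blocks of $m$ steps. A block is *clean* if its endpoints are at distance $m$ and all the cells it leaves are open.

Put $V=(2m+1)^n$. Let $\varphi$ be the expected number of cells reachable from the origin by a clean block, when open cells have density $p_1$. By (F1) and reflection symmetry, we can fix $m=m(n,p)$ so that $\varphi V\le1/16$.

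Consider routes of $t$ blocks from $u$. Fix the set $S$ of indices of clean blocks, apply (F2), and sum over the block endpoints. This shows that some such route has at least $t/2$ clean blocks with probability at most

$$\sum_{|S|\ge t/2}\varphi^{|S|}V^{t-|S|}\le2^t(\varphi V)^{t/2}\le2^{-t}.$$

Choose an integer $h$ with $\theta h/4>(2n+1)B$. Group the blocks into *pieces* of $r=hm$ steps, and consider the first $N=\lfloor D/r\rfloor$ pieces of $\Gamma$. Except with probability $2^{-Nh}$, at least half of their blocks are unclean. In that case at least $N/3$ pieces each contain at least $h/4$ unclean blocks. Call these pieces *slack*.

*Step 2: many cubes admit a shortcut.* Enclose each slack piece in a cube $Q$ inside the grid with $r+1$ cells per side. This is possible for $D\ge nr$. Put $K=(r+1)^n$.

Let $y,y'$ be the first and last cells of $\Gamma$ in $Q$, and let $\Gamma_Q$ be the part of $\Gamma$ between them. As a geodesic, $\Gamma_Q$ has at most $Bnr$ steps. So a given fast cell lies on $\Gamma_Q$ for at most $2Bn+1$ pieces.

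Now choose $\rho$ by Lemma 1, with $b=B$ and $\alpha=1/(12r(2Bn+1))$. Except with probability $2e^{-D}$, fast cells affect at most $D/(12r)\le N/6$ pieces.

A stretch without fast cells costs at least $a$ times the distance between its endpoints. An unclean block without fast cells costs at least $\theta$ more, since it leaves a non-open cell or has at least two surplus steps. By the triangle inequality, each unaffected slack piece satisfies

$$\omega(\Gamma_Q)>a|y-y'|+(2n+1)B. \tag{2}$$

For any cube $Q$ of this size containing neither $u$ nor $v$, let $E_Q$ be the event that $\Gamma$ meets $Q$ and (2) holds. Each cube serves at most $K$ pieces, and at most $2K$ cubes contain $u$ or $v$. Hence, for large $D$,

$$\sum_Q\mathbb P(E_Q)\ge\frac12\Big(\frac N{6K}-2K\Big)\ge cD.$$

*Step 3: resampling.* Resample the features in $Q$ independently. With probability at least $\pi=\min(q,\rho)^K$, every boundary cell of $Q$ lies in $A$ and every interior cell has $\omega\le a$.

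Suppose that this happens and that $E_Q$ held before resampling. Replace $\Gamma_Q$ by a walk that takes at most $n$ steps into the interior, at most $|y-y'|$ steps within it, and at most $n$ steps out to $y'$. Including the departure from $y'$, this costs at most $a|y-y'|+(2n+1)B$. By (2), the optimal cost has strictly decreased.

Routes avoiding $Q$ have unchanged costs. Every new geodesic therefore enters $Q$, and so leaves a boundary cell, which lies in $A$.

The resampled map has the original law. Thus $\Gamma$ leaves an $A$-cell of $Q$ with probability at least $\pi\,\mathbb P(E_Q)$. Each cell lies in at most $K$ cubes, so summing over $Q$ proves the lemma. ∎

**Lemma 3** *(Coverage).* Let $p<p_c$ and $P(A)\ge q>0$. Suppose that a view $\tau$ satisfies

$$P(x\notin A,\ \tau(x)\in I)\le p\quad\text{for every closed interval }I\text{ of length }\theta. \tag{3}$$

Let $D=|u-v|$. With probability at least $1-Ce^{-cD}$, every route $\gamma$ from $u$ to $v$ with $\tau(\gamma)\le T_\tau(u,v)+cD$ has $N_A(\gamma)\ge cD$. The constants depend only on $n,B,p,\theta,q$.

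**Proof.** Give each cell an extra independent feature $\xi$, uniform on $[0,1]$, and put $\omega=\tau+\xi\mathbf 1_A\le B+1$. With $\theta'=\min(\theta,(p_c-p)/2)$, the view $\omega$ is $(p+\theta',\theta')$-spread.

Apply Lemma 2 to $\omega$ and $A'=A\cap\{\xi\ge1/2\}$. Since $T_\omega-T_\tau\ge N_{A'}(\Gamma)/2$, there is $c_1>0$ such that $\mathbb ET_\omega-\mathbb ET_\tau\ge4c_1D$ for large $D$.

Both passage times are concave functions of the cell weights, with Lipschitz constant at most $\sqrt{(B+1)D}$. By (F3), $T_\omega\ge T_\tau+2c_1D$ except with probability $Ce^{-cD}$. On this event, a route with $\tau(\gamma)\le T_\tau+c_1D$ satisfies

$$N_A(\gamma)\ge\omega(\gamma)-\tau(\gamma)\ge c_1D.$$

Small values of $D$ are covered by enlarging $C$. ∎

## Appendix B. Proof of Theorem 1 (recovery)

Write $k=k(p)$. Since $p_c<1$, we have $k\ge2$. We first prove a statement about the map alone, which applies to any learner that fits its past data.

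**Proposition 1.** Fix $n,B,\theta,\varepsilon$ and $p<p_c$. There are $\eta,c,C>0$ with the following property. Let $\tau^*$ be $(p,\theta)$-spread. Let $\mathcal V$ be a set of at most $M$ views, and let $\mathcal A$ be a family of at most $M$ sets, each of probability at least $\varepsilon$. Put $A(\tau)=\{|\tau-\tau^*|>\eta\}$, and let $\ell\ge C\log(LM/\delta)$.

With probability at least $1-\delta$, the following holds for every sequence of trips with $D_j\ge\ell$, views $\tau_j\in\mathcal V$ and routes $\gamma_j$. If, for all $j$,

$$\tau_j(\gamma_j)\le T_{\tau_j}(u_j,v_j)+cD_j
\qquad\text{and}\qquad
\sum_{i<j}N_{A(\tau_j)}(\gamma_i)\le cj\ell, \tag{4}$$

then each episode $j>k$ is not $\varepsilon$-wasted and has $N_A(\gamma_j)\ge cD_j$ for all $A\in\mathcal A$.

**Proof.** Put $\eta=\min(\theta/4,\varepsilon/(12B))$. Choose $q\le\min(\varepsilon,(p_c-p)/2)$ as in Lemma 1, with $b=2B$ and $\alpha=\varepsilon/(6B)$. Put $p'=p_c-q/k$, so that $p+q\le p'<p_c$.

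Let $c_0$ be the constant $c$ of Lemma 3 for the parameters $(p',\theta/2,q)$. In this proof, (3) refers to these parameters. Put $c=\min(c_0/(4k^2),\varepsilon/3,1)$. Call $\tau$ *accurate* if $P(A(\tau))<q$.

By a union bound over at most $3L^{2n}M^{k+1}$ events, we may assume the following for all endpoints at distance at least $\ell$.

- The conclusion of Lemma 1 holds for $A(\tau)$, for every accurate $\tau\in\mathcal V$.
- The conclusion of Lemma 3 holds for every pair $(\tau,A)$ satisfying its hypotheses, where $\tau\in\mathcal V$ and $A$ either belongs to $\mathcal A$ or is a union of at most $k$ sets $A(\sigma)$ with $\sigma\in\mathcal V$.

Since $\eta\le\theta/4$, every view $\tau$ and every interval $I$ of length $\theta/2$ satisfy

$$P(x\notin A(\tau),\ \tau(x)\in I)\le p. \tag{5}$$

In particular, an accurate view satisfies (3) for every $A$.

*The view $\tau_J$ is accurate for $k<J\le2k+1$.* Suppose it is not. For $1\le i\le k+1$, define

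$$U_i=A(\tau_J)\cup\bigcup_{i\le j\le k}A(\tau_j).$$

Each $U_i$ has probability at least $q$. For $i\le k$, condition (4) gives

$$N_{U_{i+1}}(\gamma_i)\le k(2k+1)c\ell<c_0D_i.$$

So (3) must fail for the pair $(\tau_i,U_{i+1})$. That is, some interval $I_i$ of length $\theta/2$ satisfies

$$P(x\notin U_{i+1},\ \tau_i(x)\in I_i)>p'. \tag{6}$$

Comparing (6) with (5) gives $P(U_i)-P(U_{i+1})>p'-p$. Sum this over $2\le i\le k$, and use (6) with $i=1$, to obtain

$$1-p'>P(U_2)>q+(k-1)(p'-p).$$

It follows that $1-p>q+k(p'-p)=k(p_c-p)\ge1-p$, a contradiction.

*The view $\tau_J$ is accurate for $J\ge2k+2$.* By induction, at least $J/2$ earlier episodes used accurate views. If $P(A(\tau_J))\ge q$, each of them left at least $c_0\ell$ cells of $A(\tau_J)$. This contradicts (4).

*Accurate views suffice.* Let $j>k$. The claim about $\mathcal A$ follows from Lemma 3. By Lemma 1, every route $\gamma$ from $u_j$ with at most $2BD_j$ steps satisfies

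$$|\tau_j(\gamma)-\tau^*(\gamma)|\le2B\eta D_j+B\alpha D_j\le\varepsilon D_j/3.$$

Both $\gamma_j$ and any true geodesic are such routes. With (4), the regret is at most $2\varepsilon D_j/3+cD_j\le\varepsilon D_j$. ∎

**Proof of Theorem 1.** Let $S_\tau$ be the running log-score of $\tau$. Let $H_\tau$ be the sum of $(1/\tau-1/\tau^*)^2$ over all attempts so far. For $a,b\in[0,1]$,

$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}\le e^{-(a-b)^2/2}.$$

Hence, given the map, $\exp\big((S_\tau-S_{\tau^*}+H_\tau)/2\big)$ is a nonnegative supermartingale starting at one. The maximal inequality gives

$$\mathbb P\big(\text{at some time, }S_\tau\ge S_{\tau^*}\text{ and }H_\tau\ge y\big)\le e^{-y/2}. \tag{7}$$

So with probability at least $1-\delta/2$, every selected view has $H_{\tau_j}\le2\log(2M/\delta)$ when it is selected. Each earlier departure from a cell of $A(\tau_j)$ contributes at least $\eta^2/B^4$ to $H_{\tau_j}$. Thus (4) holds with $\ell=C\log(LM/\delta)$ for large $C$. Apply Proposition 1 with failure probability $\delta/2$ and with $\mathcal A$ empty. ∎

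## Appendix C. Proofs of Theorems 2 and 3

Put $D=\lceil L/2\rceil$, and let $G$ be a set of features with $P(G)>p_c$. Extend the map independently to $\mathbb Z^n$. By ergodicity, with probability tending to one, some cell of $\{1,\dots,\lfloor L/2\rfloor\}^n$ starts an infinite oriented path of $G$-cells. The first $D$ steps of this path stay in the grid. We call their endpoints a *$G$-trip*.

Below, Lemma 3 is applied to finitely many pairs $(\tau,A)$. By a union bound, with probability tending to one its conclusion holds for all trips of length at least $L/2$.

**Proof of Theorem 2.** Since $(k-1)(p_c-p)<1-p$, we can choose $y>p_c-p$ with $(k-1)y<1-p$. Partition the feature space into a set $Z$ of density $p$, sets $Y_1,\dots,Y_{k-1}$ of density $y$, and a remainder $Y_k$ of positive density. Split each $Y_j$ into finitely many terrains of density at most $p$.

Let $\tau^*=2$ on $Z$. Give the terrains of $Y_1,\dots,Y_{k-1}$ distinct values in $(3,4)$, and give those of $Y_k$ distinct values in $(B-1,B)$. Define

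$$\tau_j=2\ \text{ on }Y_j,\qquad \tau_j=\tau^*\ \text{ elsewhere}.$$

With terrain indicators as features, all these views are logistic. Order the library as $\tau_1,\dots,\tau_k,\tau^*$.

Lemma 3 applies to each pair $(\tau_j,Y_j)$ and to $(\tau^*,Y_k)$. The view $\tau_k$ does not depend on $B$, so neither does the constant $c_1$ obtained for $(\tau_k,Y_k)$. Fix $B\ge5$ with $c_1(B-1)\ge5$.

For $j<k$, let episode $j$ be a $(Z\cup Y_j)$-trip. Let episode $k$ repeat the first trip. We show by induction that episode $j$ uses $\tau_j$.

If episode $j<k$ uses $\tau_j$, its route has believed cost $2D$ and so leaves only cells of $Z\cup Y_j$. All later views therefore remain tied with $\tau^*$. By Lemma 3 the route leaves at least $cD$ cells of $Y_j$. By (7), except with probability $e^{-cL}$, the score of $\tau_j$ stays below that of $\tau^*$ from then on. Hence $\tau_{j+1}$ is selected next.

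The first $k-1$ routes avoid $Y_k$. By Lemma 3 for $(\tau^*,Y_k)$, each has regret greater than $cD$. The last route has true cost at least $c_1(B-1)D\ge5D$, while its trip can be completed at cost at most $4D$. ∎

**Proof of Theorem 3(a).** For each library view $\tau\ne\tau^*$, Lemma 3 applies with $A=\{\tau\ne\tau^*\}$. So every episode planned with $\tau$ increases $H_\tau$ by at least a positive constant. By (7), the probability that $\tau$ is used more than $m$ times is at most $e^{-cm}$. The expected number of episodes using wrong views is therefore bounded, and each has regret at most $B^2nL$. ∎

**Proof of Theorem 3(b).** Let $t$ be the value of $\tau^*$ on $Z$, and take a $Z$-trip. The view $\tau^\circ$ equals $t$ on $Z$ and exceeds $t+1$ elsewhere. Its geodesics cost $tD$ and leave only $Z$-cells. The two scores stay tied, so the library agent uses $\tau^\circ$ forever.

Let $F$ be a faster surface. For each pair at distance $D$ joined by an oriented route of $(Z\cup F)$-cells, select one such route by a rule that depends only on the set of $(Z\cup F)$-cells. Given this set, its cells are of type $F$ independently, with a fixed positive probability. By Hoeffding's inequality and a union bound, with probability tending to one all selected routes contain a fixed positive fraction of $F$-cells. Thus $T_{\tau^*}\le(t-c)D$ on our trip, which proves the first claim.

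For an arbitrary agent, let $r^\circ$ and $r^*$ be its expected regrets over $J$ episodes in the two worlds. We may assume that both are finite. Let $N$ count its departures from cells outside $Z$.

In world $\tau^\circ$, each such departure adds at least one to the regret. In world $\tau^*$, an episode with no such departure has regret at least one when $L$ is large. Hence

$$r^\circ\ge\mathbb E^\circ N\ge\tfrac J2\,\mathbb P^\circ(N\ge J/2),\qquad r^*\ge\tfrac J2\,\mathbb P^*(N<J/2).$$

The worlds agree on $Z$, so the chain rule gives $\mathrm{KL}(\mathbb P^\circ\|\mathbb P^*)\le C\,\mathbb E^\circ N$. The Bretagnolle–Huber inequality [16, Theorem 14.2] states that $\mathbb P^\circ(E)+\mathbb P^*(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$. Therefore

$$r^\circ+r^*\ge\tfrac J4\,e^{-C(r^\circ+r^*)}.$$

This implies $r^\circ+r^*\ge c\log J$ for large $J$. ∎

## Appendix D. Proof of Theorem 4 (feature selection)

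We combine Proposition 1 with the standard lasso inequality [17] and Maurey's sampling argument [18]. Put $B=1+e^R$, and assume without loss of generality that $\varepsilon\le\nu/2$.

*Fit.* Each coordinate of $\nabla\mathcal L_N(w^*)$ is a martingale with increments in $[-1,1]$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$ we have $\|\nabla\mathcal L_N(w^*)\|_\infty\le g_N$ for all $N$.

Let $\Delta=w_j-w^*$, and let $S$ be the support of $w^*$. The logistic loss has curvature bounded below on $[-R,R]$. Comparing the objective at $w_j$ and at $w^*$ gives

$$c\sum_{i=1}^N(\Delta\cdot x_i)^2\le g_N\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big), \tag{8}$$

where $x_i$ are the recorded features. Thus the sum is at most $Cg_N$, and $\|\Delta\|_1\le4\sqrt{d_0}\|\Delta\|_2$.

*Finite approximation.* A vector $v$ with $\|v\|_1\le R'$ is the mean of a random vector in $\{0,\pm R'e_1,\dots,\pm R'e_d\}$. Let $\tilde v$ be the average of $m$ independent copies. For each $x$,

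$$\mathbb P\big(|(\tilde v-v)\cdot x|>\zeta\big)\le2e^{-m\zeta^2/(2R'^2)}.$$

Take $m=\lceil C\log L\rceil$. By a union bound and Markov's inequality, some outcome $\tilde v$ has error at most $\zeta$ on every cell of the map, and also outside a set of $P$-measure at most $\nu/2$. All outcomes lie in a set $\mathcal N(R',\zeta)$ of size at most $(2d+1)^m$, which does not depend on the map.

*Recovery.* Let $\mathcal V=\{\tau_w:w\in\mathcal N(R,\zeta)\}$. Let $\mathcal A$ consist of those sets $\{|\tilde v\cdot x|\ge3\nu/4\}$, with $\tilde v\in\mathcal N(4\sqrt{d_0},\nu/4)$, that have probability at least $\nu/2$. The assumption on $L$ allows us to apply Proposition 1 with $\ell=L/2$ and failure probability $\delta/2$.

Replace each $\tau_{w_j}$ by its approximation in $\mathcal V$. This changes each cell weight by at most $e^R\zeta$. Choose $\zeta$ with $2Be^R\zeta\le c$ and $e^R\zeta\le\eta/2$, where $c,\eta$ come from Proposition 1. The first condition in (4) then holds.

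Since $N\le jBnL$, inequality (8) bounds the count in the second condition by

$$Cg_N\le Cj\sqrt{L\log(dL/\delta)}\le cjL/2.$$

Proposition 1 now gives the first claim.

*Rate.* Let $j\ge2k+2$ and $\Delta\ne0$, and put $v=\Delta/\|\Delta\|_2$. By (1), the approximation $\tilde v$ defines a set in $\mathcal A$. On map cells in this set, $|v\cdot x|\ge\nu/2$.

At least $j/2$ earlier episodes each left at least $cL$ such cells. So the left side of (8) is at least $cjL\|\Delta\|_2^2$, while the right side is at most $3g_N\sqrt{d_0}\|\Delta\|_2$. Consequently,

$$\|w_j-w^*\|_1\le C\sqrt{\frac{\log(djL/\delta)}{jL}}.$$

Geodesics have at most $BnL$ steps, so episode $j$ has regret at most $2e^RBnL\|w_j-w^*\|_1$. The first $2k+1$ episodes contribute $O(L)$ in total. Summing over $j$ proves the second claim.

The bound for episode $j$ tends to zero as $j\to\infty$. The map has finitely many routes, so the regret is eventually zero. ∎
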